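# Online Learning of Nonparametric Switching Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with expert advice when switches between experts are governed by an unknown function. The probability of a switch may depend on the two experts involved, on the age of the current run, and on side information. For an $s$-smooth dependence on $d$ features and an unknown overall rate $\alpha$, we obtain regret $O((1+\alpha T)^{\gamma+\eta})$ for every $\eta>0$, where $\gamma=\max\{d/(2s+d),\,1-s/d\}$. The bound holds on every sequence, allows unbounded losses, and does not depend on the number of experts. The exponent $\gamma$ is optimal. The algorithm takes polynomial time when $s\ge d$, and quasi-polynomial time for every $s>0$. By contrast, a Bayesian mixture over any discretization of polynomial size has regret $\alpha T/\mathrm{polylog}\,T-O(\log T)$. We also show that an unrestricted transition matrix cannot be learned efficiently, under a standard hardness assumption.

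## 1 Introduction

A learner that tracks the best of $n$ experts must assume something about how the best expert changes. `Static-expert` assumes that it never does [17], and `Fixed-share` that it changes at a constant rate [13]. Monteleoni and Jaakkola [18] proposed to learn this assumption from the data. Their algorithm `Learn-`$\alpha$ runs `Fixed-share` at $O(\sqrt T)$ rates, and has regret $\frac12\log T+O(1)$ against the best rate in hindsight. They noted that the traffic seen by a wireless node varies with its location, and they left open the learning of a full transition matrix. Both directions call for learning a function in place of a single rate.

Earlier methods handle a fixed number of parameters. The switching rate is learned in [23, 24, 6], and regret bounds for other parametric dynamics are given in [16]. Exact mixtures of hidden Markov models take time exponential in the number of parameters [10], while finite-window predictors have error of order $1/\log T$ per round [21, 10]. Efficient nonparametric methods are known when nothing is hidden, as in online regression [8] and for observed renewal processes [3]. Estimators for nonparametric hidden Markov models [14, 1] assume that the data come from an identifiable model. We know of no earlier efficient algorithm with a near-minimax guarantee, on arbitrary expert losses, against a nonparametric class of switching dynamics.

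Here we give such an algorithm, `Learn-`$f$. Its regret bound depends only on $\alpha T$, the order of the expected number of switches. The main difficulty is that, with rare switches and many experts, the forward algorithm need not forget its past on an individual sequence, and it can be very sensitive to its parameters. We therefore let the learner bet a tiny part of its weight on each way in which stability can fail. Whenever stability does fail, the winnings pay for a restart. At all other times the forward algorithm has a convergent power series in infinitely many parameters, and a linear functional of this series can be learned by convex methods.

Several ingredients are borrowed. Covering a function class by patches and keeping the large monomials on each is the method of Cohen, DeVore and Schwab for parametric equations [5, 4]. Convex relaxation of a filter has been used for linear dynamical systems [12]. Our convex learner is the online Newton step [11], and the exponent $\gamma$ is familiar from online regression with square loss [20].

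## 2 Algorithms and performance guarantees

There are $n\ge2$ experts and a known horizon $T\ge2$. In round $t$ the learner chooses a distribution $p_t$ over the experts. Arbitrary finite losses $L(i,t)\ge0$ are then revealed. As in [18], the learner pays

$$L(p_t,t)=-\log\sum_i p_t(i)\,e_t(i),\qquad e_t(i)=e^{-L(i,t)}. \tag{1}$$

Its cumulative loss is $L_T^{alg}$.

A switching dynamics has hidden state $x=(i,u)$, meaning that expert $i$ has been in use since round $u$. We write $e_t(x)=e_t(i)$. Along with the losses of round $t$, the learner receives an arbitrary feature vector $z_t(x,j)\in[0,1]^d$ for each current state $x$ and each expert $j$. The dynamics $(\alpha,f)$ starts at $(i,1)$ with $i$ uniform, and after round $t$ moves according to

$$P_f\big((j,t+1)\mid x\big)=\frac\alpha n f(z_t(x,j)),\qquad P_f(x\mid x)=1-\frac\alpha n\sum_j f(z_t(x,j)). \tag{2}$$

A move of the first kind is a *switch*. The Bayesian forward algorithm for this dynamics has cumulative loss

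$$L_T(\alpha,f)=-\log E_{\alpha,f}\prod_{t=1}^T e_t(X_t). \tag{3}$$

Taking $f\equiv1$ gives `Fixed-share` with rate $\alpha(1-1/n)$. Features that encode a location, the age $t-u$, or the pair $(i,j)$ give a location-dependent rate, a hazard function, or a transition matrix. These can be combined.

Fix $s>0$, $H>0$ and $\kappa>1$, and let $r=\lceil s\rceil-1$. The class $\mathcal F$ consists of all $f:[0,1]^d\to[1/\kappa,1]$ whose partial derivatives of orders $1,\dots,r$ are bounded by $H$, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant $H$. Up to constants, this says that the logarithm of the rate is $\log\alpha$ plus a function in a Hölder ball. The rate itself can be arbitrarily small.

In Sections 2 and 3, constants and degrees of polynomials may depend on $s,d,H,\kappa$ and on the exponents $\eta,p$ introduced below. They never depend on $n$, $T$, $\alpha$ or the data.

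### 2.1 Relative loss bounds

Define

$$\gamma(p)=\max\Big\{\frac p{p+2},\,1-\frac1p\Big\},\qquad \gamma=\gamma(d/s)=\max\Big\{\frac d{2s+d},\,1-\frac sd\Big\}.$$

#### 2.1.1 Upper bound

**Theorem 1** *For every $\eta>0$ there is a deterministic algorithm such that, for all losses and features, and simultaneously for all $\alpha\in(0,1/2]$ and $f\in\mathcal F$,*

$$L_T^{alg}-L_T(\alpha,f)\le C\,(1+\alpha T)^{\gamma+\eta}. \tag{4}$$

*It uses $\mathrm{poly}(n,T)$ arithmetic operations if $s\ge d$, and $\mathrm{poly}(n)\exp(\mathrm{polylog}\,T)$ otherwise.*

The algorithm is described in Section 2.2 and analyzed in Section 3. For a Lipschitz function of one feature, it achieves regret $O((1+\alpha T)^{1/3+\eta})$ in polynomial time.

The usual route to analyticity of a hidden Markov filter is contraction of positive matrices, as in [9]. That route gives constants that deteriorate with $n$. For example, let all experts but two have enormous losses. Let $f$ equal $\bar f$ on switches among these two, and $\bar f\mp h$ on switches from them to the rest. The forward recursion is then essentially multiplication by a $2\times2$ matrix with eigenvalues

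$$\text{const}\pm\frac\alpha n\sqrt{\bar f^2+(n-2)^2h^2}.$$

At $h=0$ its memory lasts about $n/\alpha$ rounds, and it has complex singularities at $|h|=\bar f/(n-2)$. Theorem 1 covers such sequences with no dependence on $n$.

#### 2.1.2 Lower bound

Our lower bounds use losses of a special form. In each round the experts are partitioned into cells, in a way determined by the past, and one cell $y_t$ is *announced*. Its members get loss $0$, and all other experts get loss $\log(1/\tau)$, where $0<\tau<1$.

**Lemma 1** *For fixed features, every deterministic algorithm satisfies $\sum_y e^{-L_T^{alg}(y)}\le(1+n\tau)^T$, where the sum is over sequences of announcements.*

**Proof**: Given the past, the sum of $\sum_i p_t(i)e_t(i)$ over the possible cells is at most $1+n\tau$. Sum over $y_T,y_{T-1},\dots,y_1$ in turn. $\square$

**Theorem 2** *There is $c>0$ such that the following hold whenever $\alpha\le1/2$ and $\alpha T\ge4$, even if $\alpha$ is known.*

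*(a) Every deterministic algorithm has regret at least $c(\alpha T)^\gamma$ against $(\alpha,f)$, for some sequence and some $f\in\mathcal F$.*

*(b) Every Bayesian mixture of $m$ fixed dynamics of the form (2) has regret at least $c\,\alpha T(\log 2m)^{-2s/d}-\log 2m$ against $(\alpha,f)$, for some sequence and some $f\in\mathcal F$.*

**Proof**: Use singleton cells, so that $y$ is a sequence of experts, and use features $z_t(x,j)=z_t$. Under $(\alpha,f)$ the expert changes after round $t$ with probability $\beta f(z_t)$, where $\beta=\alpha(1-1/n)$. These events are independent, and the new expert is uniform among the others. Call this law $P_f(y)$. Then $e^{-L_T(\alpha,f)}\ge P_f(y)$, with equality in the limit $\tau\to0$.

Let $N\le\alpha T/4$ be the $d$th power of an integer, and cut $[0,1]^d$ into $N$ equal cubes. Put $\bar f=(1+1/\kappa)/2$ and $\delta=c_0N^{-s/d}$, with $c_0$ small. For $\sigma\in\{\pm1\}^N$, placing a scaled smooth bump in each cube gives $f_\sigma\in\mathcal F$ that equals $\bar f+\sigma_k\delta$ at the $k$th center and $\bar f$ at the origin. Present each center at $h=\lfloor(T-1)/N\rfloor$ transitions, and the origin at the others. Then

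$$3\le\tfrac34\,\alpha T/N\le\alpha h\le\alpha T/N.$$

(a) We use Shtarkov's argument [22]. By Lemma 1, the worst-case regret is at least

$$\log\sum_y\max_\sigma P_{f_\sigma}(y)-n\tau T=N\log(1+\Delta)-n\tau T,$$

where $\Delta$ is the total variation distance between the $h$-fold Bernoulli products with parameters $q_\pm=\beta(\bar f\pm\delta)$.

Let $\omega=(2\alpha h)^{-1/2}$. For $q\le\alpha$, the binomial characteristic function $(1-q+qe^{\mathrm i\omega})^h$ has squared modulus at least $(1-\alpha\omega^2)^h\ge1/2$. The derivative in $q$ of its argument is $h\sin\omega/|1-q+qe^{\mathrm i\omega}|^2$, which lies in $[h\omega/2,\,2h\omega]$. Hence the arguments at $q_+$ and $q_-$ differ by between $\delta\sqrt{\alpha h/8}$ and $\delta\sqrt{8\alpha h}$. The two characteristic functions differ by at most $2\Delta$. So $\Delta\ge c\,\delta\sqrt{\alpha h}$ whenever $\delta\sqrt{\alpha h}\le1$.

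Take $N$ to be the largest $d$th power not exceeding $(\alpha T/4)^{d/(2s+d)}$ if $s\ge d/2$, or not exceeding $\alpha T/4$ otherwise. Then $\delta\sqrt{\alpha h}\le1$ for small $c_0$. For small $\tau$ the regret is at least $cN^{1/2-s/d}\sqrt{\alpha T}\ge c'(\alpha T)^\gamma$.

(b) Take $N$ to be the least $d$th power that is at least $8\log2m$. If $N>\alpha T/4$, the claimed bound is negative for small $c$, and zero losses suffice. Otherwise, give each component of the mixture a sign at each center, according to the side of $\beta\bar f$ on which its change probability lies. Since $me^{-N/8}<1$, Hoeffding's inequality gives a $\sigma$ that disagrees with every component at $N/4$ or more centers.

At such a center, each transition has Hellinger affinity at most $1-\beta\delta^2/8$. So the law $Q$ of the mixture satisfies

$$\sum_y\sqrt{P_{f_\sigma}(y)Q(y)}\le\sqrt m\,e^{-c\alpha T\delta^2}.$$

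Some $y$ therefore has $\log(P_{f_\sigma}(y)/Q(y))\ge2c\alpha T\delta^2-\log m$. Now take $\tau$ small. $\square$

Since (1) is convex in $p_t$, part (a) also holds in expectation for randomized algorithms. Part (b) says that discretization alone needs $\exp((\alpha T)^{\Omega(1)})$ points to reach any regret exponent below one.

### 2.2 Algorithm `Learn-`$f$

Like `Learn-`$\alpha$, the algorithm has two levels, and the top level is `Static-expert`. Each sub-algorithm, however, competes with an infinite-dimensional family of dynamics. We describe one sub-algorithm here, and choose the families in Section 3.1.

Fix $\alpha\in(0,1/2]$ and $p>0$, and set

$$K=\alpha T+8,\qquad \epsilon=\frac\alpha{4\kappa},\qquad \zeta=\frac1{50},$$

$$W=\Big\lceil\frac{(p+4)\log K}\epsilon\Big\rceil,\qquad J=\lceil20\kappa(p+4)\log K\rceil,\qquad\rho=\frac\zeta{16\kappa J}.$$

These choices give

$$(1-\epsilon)^W\le K^{-p-4},\qquad J\ge3\alpha W+6\log K,\qquad\lceil T/W\rceil\le K. \tag{5}$$

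A *patch* is a family $f_\xi=f_0+\sum_k\xi_k\phi_k$, with countably many real parameters $|\xi_k|\le\lambda_k$, such that

- (P1) $1/(4\kappa)\le f_0(z)\le3/2$ and $\sum_k|\phi_k(z)|\le\rho$ for all $z$;
- (P2) $0<\lambda_k\le1/2$ and $\Gamma:=\prod_k(1-\lambda_k^p)^{-1}\le K$.

By (P1), every $(\alpha,f_\xi)$ is a valid dynamics.

**Power series.** We use real series $\Phi=\sum_\nu\Phi_\nu\xi^\nu$, indexed by finitely supported multi-indices, with finite norm $\|\Phi\|=\sum_\nu|\Phi_\nu|$. This norm is submultiplicative. Evaluation at a point of the patch respects products and satisfies $|\Phi(\xi)|\le\|\Phi\|$. The Euclidean norm of the coefficients is $\|\Phi\|_2$.

Let $\Lambda=\{\nu:\lambda^\nu\ge1/K\}$. Since $\sum_\nu(\lambda^\nu)^p=\Gamma$, we have $|\Lambda|\le K^{p+1}$. Let $\Pi$ delete the coefficients outside $\Lambda$. At every point of the patch,

$$|\Phi(\xi)-(\Pi\Phi)(\xi)|\le\|\Phi-1\|/K. \tag{6}$$

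The learner replaces evaluation at the unknown $\xi$ by a linear functional $\theta(\Phi)=\sum_{\nu\in\Lambda}\theta_\nu\Phi_\nu$, chosen from the box

$$\Theta=\{\theta\in\mathbb R^\Lambda:\ \theta_0=1,\ |\theta_\nu|\le\lambda^\nu\}.$$

Every $\theta\in\Theta$ satisfies $|\theta(\Phi)-1|\le\|\Phi-1\|$. Each point of the patch gives $\theta^\xi=(\xi^\nu)_{\nu\in\Lambda}\in\Theta$, with $\theta^\xi(\Phi)=(\Pi\Phi)(\xi)$.

**Prediction within a block.** Time is divided into blocks of $W$ rounds, each round followed by a transition. We complete the last block with rounds of zero loss, which changes no cumulative loss.

At the start of a block the learner holds $\theta\in\Theta$ and an *admissible pair* $(v,\psi)$. This consists of a positive probability vector $v$ on the current states, and series $\psi(x)$ supported on $\Lambda$, such that

$$\|\psi(x)-1\|\le1/4,\qquad\sum_xv(x)\psi(x)=1. \tag{7}$$

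The product $v(x)\psi(x)$ stands in for the filter of $f_\xi$. Initially $v$ is uniform, $\psi\equiv1$ and $\theta=(1,0,0,\dots)$.

Let $X_0,\dots,X_W$ be the states within the block, where $X_0\sim v$ and the transitions follow $P_{f_0}$. Let $\ell_l$ be the product of the factors $e_t$ along this path in the first $l$ rounds of the block. Let $N_l$ be the number of switches in the first $l$ transitions. Let $R_l$ be the product of the ratios $P_{f_\xi}/P_{f_0}$ over those transitions, regarded as a series in $\xi$. Define

$$\begin{aligned}
v_l(x)&=E[\ell_l;\,X_l=x], & A_l(x)&=E[\ell_l\,\psi(X_0)R_l;\,X_l=x],\\
B_l(x)&=E[\ell_l\,2^{N_l-J};\,X_l=x],\quad & \chi_l(x)&=E[\ell_l\,\psi(X_0);\,X_l=x]/v_l(x).
\end{aligned}$$

Let $\bar\chi_l$ be the mean of $\chi_l$ with weights proportional to $v_l$. All of these follow forward recursions that use only data already revealed. After $l$ rounds of the block, the learner gives state $x$ the weight

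$$\begin{aligned}w_l(x)=\theta(A_l(x))&+(2+K^2)(1+2\alpha)^{W-l}B_l(x)\\&+K^{p+3}(1-\epsilon)^{W-l}\,v_l(x)\,\|\chi_l(x)-\bar\chi_l\|_2^2,\end{aligned} \tag{8}$$

and predicts with $p_t(i)\propto\sum_uw_l(i,u)$. The second term is a bet on unusually many switches. The third is a bet that the current state will remain informative about the initial one.

**Update after a block.** Put $Z=\sum_xv_W(x)$, and

$$q(x)=\frac{v_W(x)}Z,\qquad a(x)=\frac{A_W(x)}{v_W(x)},\qquad U(x)=\frac{B_W(x)}{v_W(x)}+K^{p+1}\|\chi_W(x)-\bar\chi_W\|_2^2.$$

Let $G=\sum_xq(x)a(x)$ and $\bar U=\sum_xq(x)U(x)$.

If $\bar U>1/K$, the block raises an *alarm*. The learner keeps $\theta$, and sets $v'=q(1+U)/(1+\bar U)$ and $\psi'\equiv1$.

Otherwise the block is *quiet*. The learner sets

$$(\tilde q(x),\tilde a(x))=\begin{cases}(q(x),\,a(x))&\text{if }U(x)\le\zeta^2,\\ (3q(x)(1+U(x)),\,\bar\chi_W)&\text{otherwise,}\end{cases}$$

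$$v'(x)=\frac{\tilde q(x)}{\sum_{x'}\tilde q(x')},\qquad\bar a=\sum_xv'(x)\tilde a(x),\qquad\psi'(x)=\Pi\big(\tilde a(x)/\bar a\big). \tag{9}$$

After a quiet block it also takes an online Newton step. With $\nabla=\Pi G/\theta(G)$, it adds $\nabla\nabla^\top/3$ to a matrix $Q$. It then replaces $\theta$ by the projection of $\theta+Q^{-1}\nabla$ onto $\Theta$, in the norm defined by $Q$. Initially $Q=\mathrm{diag}(\mu_\nu)$, where

$$\mu_\nu=\max\{\lambda^\nu,K^{-1/(p+2)}\}^{-2}\ \text{ if }p\le2,\qquad\mu_\nu=K^{1/p}\ \text{ if }p>2. \tag{10}$$

## 3 Relative loss and discretization

We first bound the regret on a single patch. Lemma 2 bounds the learner's likelihood over a block from below, and Lemma 3 bounds the comparator's from above.

By (P1), a transition ratio differs from $1$ in norm by at most $4\kappa\rho$ at a switch. Otherwise it differs by at most $4\alpha\rho$, because $P_{f_0}(x\mid x)\ge1/4$. Since $\alpha W\le J$, for all $l\le W$ we have

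$$\|R_l-1\|\le\exp\Big(\frac{\zeta N_l}{4J}+\frac\zeta4\Big)-1\le\zeta+2^{N_l-J}. \tag{11}$$

Indeed, the middle expression is at most $e^{\zeta/2}-1\le\zeta$ when $N_l\le J$, and at most $2^{N_l-J}$ when $N_l\ge J+1$.

**Lemma 2** *If a block starts from an admissible pair, the weights (8) are positive, and the learner's loss over the block is at most $-\log\big(Z\max\{\theta(G),K^2\bar U\}\big)+2/K$.*

**Proof**: By (7) and (11), on every path

$$\theta(\psi(X_0)R_l)\ge\tfrac34-\tfrac54(\zeta+2^{N_l-J}).$$

Hence $\theta(A_l(x))+2B_l(x)>0$, and the weights are positive.

Let $e=e_t$ be the factors of the round in which $w_l$ is played. We claim that

$$\sum_xw_{l+1}(x)\le\sum_xw_l(x)e(x), \tag{12}$$

and we check this for each term of (8). The first term gives equality, since $\sum_{x'}P_{f_\xi}(x'\mid x)=1$ as a series. For the second, a switch has probability at most $3\alpha/2$, so $\sum B_{l+1}\le(1+2\alpha)\sum B_le$.

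For the third, draw $(X,X')$ with probability proportional to $v_l(x)e(x)P_{f_0}(x'\mid x)$. Put $Y=\chi_l(X)-\bar\chi_{l+1}$. Then $EY=0$ and $E[Y\mid X']=\chi_{l+1}(X')-\bar\chi_{l+1}$.

Each switch has probability at least $\epsilon/n$. We may therefore generate the transition using a coin $I$, independent of $X$, with $P(I=1)=\epsilon$. When $I=1$, the state $X'$ is uniform on the $n$ new states and independent of $X$. Then $E[YI\mid X']=0$, and by Jensen's inequality

$$E\|E[Y\mid X']\|_2^2\le E\|Y(1-I)\|_2^2=(1-\epsilon)E\|Y\|_2^2\le(1-\epsilon)E\|\chi_l(X)-\bar\chi_l\|_2^2.$$

Multiplying by $\sum v_le=\sum v_{l+1}$ proves (12) for the third term.

By (12), the learner's likelihood over the block telescopes to at least $\sum w_W/\sum w_0$. By (5) and (7),

$$\sum w_0\le1+(2+K^2)e^{2\alpha W}2^{-J}+K^{p+3}(1-\epsilon)^W\le1+2/K.$$

Finally, $\sum w_W=\big(Z\theta(G)+2\sum B_W\big)+ZK^2\bar U$. The expression in parentheses is positive and is at least $Z\theta(G)$. $\square$

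**Lemma 3** *If a block starts from an admissible pair, then $(v',\psi')$ is admissible. If the block is quiet, then $\|G-1\|\le1/2$. For every $\xi$ in the patch and every state $x$,*

$$A_W(x)(\xi)\le Z\,g\,v'(x)\,\psi'(x)(\xi), \tag{13}$$

*where $g=K^2\bar U$ after an alarm, and $g=(1+C/K)\,\theta^\xi(G)$ after a quiet block.*

**Proof**: Write $\chi=\chi_W$ and $\bar\chi=\bar\chi_W$. Both are averages of values of $\psi$, so they are supported on $\Lambda$ and lie within $1/4$ of $1$. By (11) and the Cauchy–Schwarz inequality,

$$\|a(x)-\chi(x)\|\le\tfrac54(\zeta+U(x)),\qquad\|\chi(x)-\bar\chi\|\le\sqrt{U(x)}. \tag{14}$$

In particular $\|a(x)\|\le2(1+U(x))$.

After an alarm the new pair is clearly admissible. Also $q(x)a(x)(\xi)\le2(1+\bar U)v'(x)$, and $2(1+\bar U)\le2(K+1)\bar U\le K^2\bar U$. This proves (13) in that case.

Now let the block be quiet. Averaging (14) gives $\|G-1\|\le\frac14+\frac54(\zeta+1/K)\le\frac12$. By (14), every state has $\|\tilde a(x)-\bar\chi\|\le3\zeta$, and so $\|\bar a-\bar\chi\|\le3\zeta$. Thus $\|\bar a-1\|\le1/2$, and the geometric series gives $\|1/\bar a\|\le2$. It follows that

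$$\|\tilde a(x)/\bar a-1\|\le12\zeta\le1/4,\qquad\sum_xv'(x)\,\tilde a(x)/\bar a=1.$$

Both properties survive truncation, so $(v',\psi')$ is admissible.

Since $\bar\chi(\xi)\ge3/4$, every state satisfies $q(x)a(x)(\xi)\le\tilde q(x)\tilde a(x)(\xi)$. Put $\tilde G=\sum_x\tilde q(x)\tilde a(x)$. By (6) and $\psi'(x)(\xi)\ge3/4$,

$$\tilde q(x)\tilde a(x)(\xi)=\tilde G(\xi)\,v'(x)\,(\tilde a(x)/\bar a)(\xi)\le(1+1/K)\,\tilde G(\xi)\,v'(x)\,\psi'(x)(\xi).$$

The states with $U(x)>\zeta^2$ satisfy $\sum q(1+U)\le(\zeta^{-2}+1)\bar U=O(1/K)$. Therefore $\|\tilde G-G\|=O(1/K)$, and (6) gives $\tilde G(\xi)\le\theta^\xi(G)+O(1/K)$. As $\theta^\xi(G)\ge1/2$, this proves (13). $\square$

**Theorem 3** *For every patch, every $\xi$ in it and every sequence, the sub-algorithm satisfies*

$$L_T^{alg}-L_T(\alpha,f_\xi)\le C\,\Gamma\,K^{\gamma(p)}\log K.$$

*Given $\Lambda$ and the values of $f_0$ and of the $\phi_k$ with $\lambda_k\ge1/K$, it can be run in $\mathrm{poly}(n,T)$ arithmetic operations.*

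**Proof**: Let $F$ be the unnormalized forward vector of $(\alpha,f_\xi)$ at the start of a block. Suppose that $F(x)\le S\,v(x)\psi(x)(\xi)$ for all $x$, as holds initially with $S=1$. The forward recursion is linear with nonnegative coefficients. So at the end of the block $F'(x)\le S\,A_W(x)(\xi)$, and by Lemma 3 the hypothesis holds again with $S'=SZg$. Summing over the final states and using (7), we obtain

$$e^{-L_T(\alpha,f_\xi)}\le\prod_bZ_bg_b,$$

where $b$ ranges over the at most $K$ blocks. Compare this with Lemma 2. The factors $Z_b$ cancel, and so do the factors $K^2\bar U_b$ of the alarms. What remains is

$$L_T^{alg}-L_T(\alpha,f_\xi)\le C+\sum_{b\text{ quiet}}\log\frac{\theta^\xi(G_b)}{\theta_b(G_b)}. \tag{15}$$

We bound the sum by the argument of [11], numbering only the quiet blocks. Fix $\theta'\in\Theta$ and put

$$y_b=\langle\theta'-\theta_b,\nabla_b\rangle=\frac{\theta'(G_b)}{\theta_b(G_b)}-1\in[-2/3,\,2].$$

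On this interval $\log(1+y)\le y-y^2/6$. Projection does not increase distances, so

$$\|\theta_{b+1}-\theta'\|_{Q_b}^2\le\|\theta_b-\theta'\|_{Q_{b-1}}^2+y_b^2/3-2y_b+\nabla_b^\top Q_b^{-1}\nabla_b.$$

Moreover $\nabla_b^\top Q_b^{-1}\nabla_b\le3\log(\det Q_b/\det Q_{b-1})$. Summing over $b$ and applying Hadamard's inequality gives

$$\sum_b\log\frac{\theta'(G_b)}{\theta_b(G_b)}\le\frac12\sum_{\nu\in\Lambda}\mu_\nu(\theta'_\nu)^2+\frac32\sum_{\nu\in\Lambda}\log\Big(1+\frac{V_\nu}{\mu_\nu}\Big), \tag{16}$$

where $V_\nu=\frac13\sum_b\nabla_{b,\nu}^2$. Since $\|\nabla_b\|\le3$, we have $\sum_\nu V_\nu\le3K$.

If $p\le2$, put $\delta=K^{-1/(p+2)}$ and $\theta'=\theta^\xi$. Then $\mu_\nu(\theta'_\nu)^2\le\min\{1,(\lambda^\nu/\delta)^2\}\le(\lambda^\nu/\delta)^p$, so the first sum in (16) is at most $\Gamma\delta^{-p}$. At most $\Gamma\delta^{-p}$ indices have $\lambda^\nu\ge\delta$, and each contributes at most $\log(1+3K)$ to the second sum. The other indices together contribute at most $3K\delta^2$. Both $\delta^{-p}$ and $K\delta^2$ equal $K^{\gamma(p)}$.

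If $p>2$, put $\delta=K^{-1/p}$, and obtain $\theta'$ from $\theta^\xi$ by zeroing the coordinates with $\lambda^\nu<\delta$. This changes the sum in (15) by at most $K\delta$. The first sum in (16) is at most $\Gamma\delta^{1-p}=\Gamma K\delta$, and the second is at most $3K\delta$. Here $K\delta=K^{\gamma(p)}$, which completes the regret bound.

As for the running time, there are at most $nT$ states, and the algorithm needs only the coefficients in $\Lambda$ of each series. Every divisor of a monomial in $\Lambda$ is in $\Lambda$. So these coefficients can be computed exactly, for products and inverses, in time polynomial in $|\Lambda|$.

The projections may be approximate. The eigenvalues of $Q$ lie in $[1,4K]$. Hence $O(K\log K)$ steps of projected gradient descent on the box find a point of $\Theta$ within Euclidean distance $K^{-p-3}$ of the exact projection. These errors add $O(1)$ to (16). $\square$

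### 3.1 Discretization into patches

It remains to cover the function class by few patches. Their radius $\rho$ is of order $1/\log K$, so a very coarse discretization suffices. Let $\mathcal F'$ be the class $\mathcal F$ with $\kappa$ replaced by $2\kappa$.

**Lemma 4** *Let $p>d/s$ and $0<\eta\le1$, and put*

$$\omega=\max\Big\{\frac ds,\ \frac{p-1}{ps/d-1}\Big\}.$$

*Then $\mathcal F'$ is covered by an explicit list of $m\le\exp(C(\log K)^\omega)$ patches, each with $\Gamma\le K^{\eta/3}$. If $s\ge d$, then $\omega=d/s\le1$.*

**Proof**: We use a multilevel form of the classical covering of [15]. For $j\ge0$, let $f^{(j)}$ equal, on each dyadic cube of side $2^{-j}$, the Taylor polynomial of $f$ of degree $r$ at a fixed corner of that cube. Let $f^{(-1)}=0$. Taylor's theorem gives $|f-f^{(j)}|\le C2^{-js}$.

Expand $f^{(j)}-f^{(j-1)}$ on each cube in monomials rescaled to that cube, each divided by the number of monomials. By equivalence of norms on polynomials of degree $r$, this gives $f=\sum_kc_kb_k$, for fixed functions $b_k$ with the following properties. Level $j$ has $O(2^{jd})$ indices, and

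$$\sum_{k\text{ in level }j}|b_k(z)|\le1,\qquad|c_k|\le C_12^{-js}\ \text{ for $k$ in level }j.$$

Choose a level $j_0$, and put

$$D=2^{j_0d},\qquad\delta_j=C_12^{-sj_0-s|j-j_0|},\qquad\pi_j=\frac1{3(1+|j-j_0|)^2}.$$

Define $f_0$ by rounding the coefficients of each level $j\le j_0$ toward zero to a multiple of $\delta_j$, and dropping the higher levels. Every coefficient of level $j$ changes by at most $\delta_j$. At level $j\le j_0$, a rounded coefficient has at most $3\cdot2^{2s(j_0-j)}$ possible values. The number $m$ of possible functions $f_0$ therefore satisfies

$$\log m\le C\sum_{j\le j_0}2^{jd}(1+j_0-j)\le C'D.$$

For $k$ in level $j$, put $\phi_k=\rho\pi_jb_k$ and $\lambda_k=\delta_j/(\rho\pi_j)$. Then $f=f_0+\sum_k\xi_k\phi_k$ with $|\xi_k|\le\lambda_k$. Also $\sum_k|\phi_k|\le\rho$, because $\sum_j\pi_j\le1$. Since $1/\rho=O(\log K)$ and $sp>d$, summing over the levels gives

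$$\max_k\lambda_k\le CD^{-s/d}\log K,\qquad\sum_k\lambda_k^p\le CD^{1-ps/d}(\log K)^p.$$

Take the least $j_0$ with $D\ge C_2(\log K)^\omega$. The two bounds are then at most $CC_2^{-s/d}$ and $CC_2^{1-ps/d}\log K$. For a large constant $C_2$, we get $\lambda_k\le1/2$ and

$$\log\Gamma\le(1-2^{-p})^{-1}\sum_k\lambda_k^p\le(\eta/3)\log K.$$

This is (P2). To ensure (P1), clip every listed $f_0$ to $[1/(4\kappa),3/2]$. Clipping does not affect an $f_0$ obtained from some $f\in\mathcal F'$, since $|f-f_0|\le\rho\le1/(4\kappa)$. Finally, if $s\ge d$, then $p-1\le(d/s)(ps/d-1)$, so $\omega=d/s$. $\square$

#### 3.1.1 Regret bound for `Learn-`$f$

**Proof of Theorem 1**: Assume $\eta\le1$, and choose $p>d/s$ with $\gamma(p)\le\gamma+\eta/3$. Let $\alpha_0$ be the power of two in $[1/T,2/T)$. For each power of two $\alpha'\in[\alpha_0,1/2]$, run one sub-algorithm on each of the $m(\alpha')$ patches of Lemma 4, with $K=\alpha'T+8$. Combine them by `Static-expert`, with prior weights proportional to $\alpha_0/(2\alpha'm(\alpha'))$. These numbers sum to at most one. So the top level loses at most $\log(2K)+\log m(\alpha')$ relative to any sub-algorithm with rate $\alpha'$.

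Given $\alpha\in[1/T,1/2]$ and $f\in\mathcal F$, take $\alpha'\in[\alpha,2\alpha)$. The dynamics $(\alpha,f)$ equals $(\alpha',(\alpha/\alpha')f)$, and $(\alpha/\alpha')f\in\mathcal F'$. By Theorem 3 and Lemma 4, the regret is at most

$$\log(2K)+C(\log K)^\omega+CK^{\gamma+2\eta/3}\log K\le C'(1+\alpha T)^{\gamma+\eta}.$$

If $\alpha<1/T$, the probability of any path under $(\alpha,f)$ is at most $(1-1/T)^{-(T-1)}\le e$ times its probability under $(1/T,1)$. Hence $L_T(\alpha,f)\ge L_T(1/T,1)-1$, and the previous case applies.

There are at most $O(\log T)\exp(C(\log(T+8))^\omega)$ sub-algorithms. The set $\Lambda$ can be listed in polynomial time by extending monomials one variable at a time, so each sub-algorithm takes polynomial time. When $s\ge d$ we have $\omega\le1$, and the total is polynomial. $\square$

When $s>d$ there are only $T^{o(1)}$ patches, although each sub-algorithm costs much more than a copy of `Fixed-share`.

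## 4 Application to transition matrices

In the wireless application of [18], the experts are polling times, so they have natural positions in $[0,1]$. Let the feature of a switch be the pair of positions. With $d=s=2$, Theorem 1 competes in polynomial time with every transition matrix given by a function in $\mathcal F$. The regret is $O((1+\alpha T)^{1/3+\eta})$, however finely the polling times are discretized.

We now show that some structure of this kind is needed. Call a dynamics *unstructured* if $f$ in (2) is an arbitrary function of the pair $(i,j)$ with values in $[1/2,1]$. A grid of spacing $1/T$ in each entry gives regret $O(n^2\log T)$ against these dynamics, in exponential time.

We use the following standard form of the sparse noisy parity conjecture, which goes back to [7, 2]. Polynomial time here refers to the usual Turing model.

**Assumption** *For every integer $C$ there is a $k$ such that no randomized polynomial-time algorithm distinguishes the following two inputs with advantage $1/2$ for all large $M$. Each input has $M^C$ samples, and a sample consists of independent uniform indices $c_1,\dots,c_k\in\{1,\dots,M\}$ and a label. In the null input, the labels are independent uniform signs. In the planted input, they are $\prod_j\sigma_{c_j}$, each flipped independently with probability $1/10$, for a single uniform $\sigma\in\{\pm1\}^M$.*

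**Theorem 4** *Fix $a,\eta>0$ and an efficiently computable rate $\alpha=\alpha(n)\in[n^{-a},1/2]$. Under the Assumption, no $\mathrm{poly}(n,T)$-time algorithm guarantees regret at most $n^aT^{1-\eta}$ against all unstructured dynamics with rate $\alpha$.*

Embedding parities in hidden Markov models is a known technique [19, 21, 10]. The version below keeps every switching probability within a factor two of that of `Fixed-share`.

**Proof**: Take $C>2a/\eta$, and let $k$ be given by the Assumption. Use $n=2(M+1)$ experts $(c,b)$, with $c\in\mathbb Z_{M+1}$ and $b=\pm1$. Put $\sigma_0=0$ and

$$f\big((c,b),(c',b')\big)=(3+bb'\sigma_{c'-c})/4.$$

Under this dynamics, $c$ changes with probability $\beta=3\alpha M/(4(M+1))$, by an increment uniform on $\{1,\dots,M\}$. Given the path of $c$, the bit $b$ is multiplied by independent signs. Such a sign has mean $\sigma_j/3$ at an increment $j\ne0$, and mean $\vartheta\ge1-4\alpha/n$ when $c$ does not change.

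Given the samples, we generate announcements as in Lemma 1, with $T=\lceil2kM^C/\beta\rceil+1$ and $\tau=1/(nT)$.

1. Announce a uniformly random expert in the first round.
2. Simulate $c$, using fresh coins for the times of change and the indices of successive samples as increments. Announce $c$ in every round.
3. At every $k$th change, also announce $b$. It equals the previously announced bit times the label of the sample just completed.
4. Once the samples are used up, announce the set of all experts.

Let $P_0(y)$ be the probability of the announcements under the null input, which is easy to compute. Run the learner, and answer "planted" if $e^{-L_T^{alg}}\ge30P_0(y)$. By Lemma 1 and Markov's inequality, this happens with probability at most $e/30$ under the null input.

Under the planted input, all samples are completed with probability $1-o(1)$. The probability of $y$ under $(\alpha,f)$ is $P_0(y)$ times one factor $1\pm3^{-k}\vartheta^S$ per completed sample. Here $S$ counts the transitions of that sample at which $c$ did not change. The sign is positive with probability $9/10$, independently of $S$.

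Since $ES\le k/\beta$, we have $E\vartheta^S=1-o(1)$. The logarithms of the factors are independent and bounded, with mean at least

$$\tfrac45\,3^{-k}(1-o(1))-9^{-k}\ge3^{-k}/3$$

for large $M$. With probability $1-o(1)$, therefore,

$$-L_T(\alpha,f)\ge\log P_0(y)+3^{-k}M^C/4.$$

The assumed regret is $O(M^{2a+C(1-\eta)})=o(M^C)$. So the test answers "planted" with probability $1-o(1)$, contradicting the Assumption. $\square$

Theorem 4 also shows that the lower bound $1/\kappa$ cannot be dropped from $\mathcal F$, whatever the smoothness. Give the $n^2$ pairs of experts feature vectors spaced $n^{-2}$ apart. For an unstructured $f$ and a small constant $c$, the values $cn^{-2s}f$ extend by disjoint bumps to a $[0,1]$-valued function that meets the smoothness bounds. At nominal rate $1/2$, this function gives the unstructured dynamics with rate $cn^{-2s}/2$.

## 5 Conclusion

We determined the minimax regret exponent for learning a smooth switching dynamics on arbitrary sequences, and attained it up to an arbitrarily small $\eta$. The bound depends on the horizon only through the expected number of switches, and does not depend on the number of experts. The running time is polynomial when $s\ge d$, whereas discretization alone needs $\exp((\alpha T)^{\Omega(1)})$ points. Under the sparse noisy parity conjecture, no polynomial-time guarantee of this kind is possible for an unrestricted transition matrix.

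The polynomials in our running time are large, and we have not tried to make the algorithm practical. It remains open whether polynomial time suffices when $s<d$, and whether the factor $(1+\alpha T)^\eta$ can be removed efficiently.
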